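# Testing Below the Regression Rate: Sharp Power Guarantees for Emulator Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

An emulator can be validated against a simulator by regressing the sample label on the features. Dalmasso et al. showed that a linear smoother with mean integrated squared error (MISE) $n^{-a}$ gives a permutation test that detects squared discrepancies of order $n^{-a}$. We determine the best testing rate that such a MISE bound implies when the feature distribution is comparable to a known reference, such as the emulator itself. For a linear smoother the rate is $n^{-2a/(1+a)}$. For an arbitrary estimator over an arbitrary convex class it is $n^{-(3a-1)/(2a)}$ when $a>1/2$, so testing is then always polynomially easier than estimation. The guarantees hold in finite samples for permutation tests, carry no logarithmic factors in $n$, and extend to a global test across simulation parameters. Both exponents and the threshold $1/2$ are sharp, and the reference cannot be dispensed with.

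## 1 Introduction

Expensive simulators are often replaced by fast emulators, which must then be checked against a small number of held-out simulations. Dalmasso et al. [1] treat this check as a regression problem. Each observation $X$ receives the label $Y=1$ if it comes from the emulator and $Y=0$ otherwise. The two models agree exactly when $m(x)=\mathbb P(Y=1\mid X=x)$ equals the constant $\pi_1=\mathbb P(Y=1)$. If $P$ is the law of $X$, their discrepancy is
$$\Delta(P,m)=\int (m-\pi_1)^2\,dP .$$

The main result of [1], its Theorem 2, converts estimation accuracy into power. If a linear smoother has MISE $O(\delta_n)$ over a class $\mathcal M$, then a permutation test detects every $m\in\mathcal M$ with $\Delta\ge C_1\delta_n$.

In this paper we show that a test with $n$ observations can exploit the accuracy that the estimator *would* have with $N\gg n$ observations. No additional data are drawn. This leads to polynomially smaller detectable discrepancies.

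**Related Work.** The rate $\delta_n$ also appears in Kim, Lee and Lei [2]. With other calibrations it holds for nonlinear estimators [1, Lemma 2 and Corollary 2]. Faster rates are known for particular classes, starting with Ingster's work (see [3]). They are attained by permutation tests [4], classifier tests [5] and regularized kernel tests [6, 7], under specific smoothness or spectral assumptions.

The closest general results concern the Gaussian sequence model. Jia and Polyanskiy [8] bound the cost of testing from below by the cost of estimation for orthosymmetric convex sets. Their matching upper bound uses quadratic convexity and projection tests [9]. Our result for linear smoothers carries that projection argument over to random designs. They also show that their relation fails for a weighted $\ell_1$ body, of the kind studied in [10, 11]. We know of no earlier sharp bound on the testing rate in terms of the estimation rate for general convex classes.

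**Novelty.** We answer three questions:

1. **how much** power a MISE bound implies, for linear smoothers and for arbitrary estimators over convex classes (Theorem 1);
2. **how** power accumulates across simulation parameters (Corollaries 1 and 2);
3. **when** no further improvement is possible (Theorem 2).

For $\delta_n=n^{-a}$, the optimal exponents of $1/n$ are as follows.

| Estimator and class | Earlier general guarantee | Optimal guarantee |
|---|---|---|
| any estimator, any class | $a$ | $a$ |
| any estimator, convex class | $a$ | $\max\{a,\ (3a-1)/(2a)\}$ |
| linear smoother, any class | $a$ | $2a/(1+a)$ |

**Organization.** Section 2 presents the tests, their guarantees and the extremal examples. Section 3 discusses limitations. All proofs are in the Appendix.

**Notation.** The data $(X_i,Y_i)_{i\le n}$ are i.i.d., and the feature space $\mathcal X$ is standard Borel. The class $\mathcal M$ consists of measurable functions $\mathcal X\to[0,1]$ and contains all constants in $[0,1]$. A linear smoother has the form $\widehat m(x)=\sum_i w_i(x)Y_i$, with weights that depend on the features only. For $\alpha,\beta\in(0,1/2)$ we put $\ell=\log(1/(\alpha\beta))$.

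## 2 Model Validation Below the Regression Rate

**Assumption 1.** We are given a probability measure $Q$ and $\kappa\ge1$ such that $P$ belongs to $\mathcal P=\{P':\kappa^{-1}Q\le P'\le\kappa Q\}$.

**Assumption 2.** For some $P_*\in\mathcal P$, an estimator $\widehat m$ based on $N$ observations with feature law $P_*$ satisfies
$$\sup_{m\in\mathcal M}\mathbb E\int(\widehat m-m)^2\,dP_*\le\delta_N,\qquad \delta_N\ge 1/N .$$

Assumption 2 is the MISE condition of [1], used at sample size $N$. Assumption 1 is automatic if the test may depend on $P$: take $Q=P$. In emulator validation one can instead take $Q$ to be the emulator, which is known. With balanced labels and a simulator-to-emulator density ratio at most $L$, the assumption then holds with $\kappa=\max\{2,(1+L)/2\}$.

Unmarked norms and inner products are those of $L^2(Q)$, and $\|\cdot\|_*$ is the norm of $L^2(P_*)$.

### 2.1 Theoretical Guarantees for Local Test

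The test starts from a decision rule $H$ designed for Gaussian noise on a finite-dimensional space $V\subset L^2(Q)$. It uses the data to estimate the probability that this rule would reject. Throughout, $g$ is a standard Gaussian vector in $V$, $\Pi$ is the orthogonal projection onto $V$, and
$$\lambda=n/8,\qquad \sigma^2=16\kappa/n .$$

> **Algorithm 1: Local Test via Paired Permutations**
>
> **Input:** the data; an orthonormal basis $e_1,\dots,e_D$ of $V$; a rule $H:V\to\{0,1\}$; number of permutations $M$.
>
> **Output:** a $p$-value for the hypothesis that $m$ is constant.
>
> 1. Draw $K\sim\mathrm{Poisson}(\lambda)$. If $K>n/2$, return $p=1$.
> 2. For $i\le K$, let $\xi_i=\frac12(Y_{2i-1}-Y_{2i})\sum_{k}\{e_k(X_{2i-1})-e_k(X_{2i})\}\,e_k\in V$.
> 3. With $\varphi(v)=\mathbb E H(v+\sigma g)$, compute
> $$W=\sum_{J\subset\{1,\dots,K\}}\lambda^{-|J|}\,\nabla^{|J|}\varphi(0)\big[(\xi_i)_{i\in J}\big].\tag{1}$$
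> 4. Swap the two labels of each pair independently with probability $1/2$ and recompute (1). Do this $M$ times to get $W^{(1)},\dots,W^{(M)}$.
> 5. Return $p=\big(1+\#\{j:W^{(j)}\ge W\}\big)/(M+1)$.

**Theorem 1.** *Let $N\ge n$ and $M\ge1/\alpha$, and suppose that Assumption 2 holds. Consider either of the following cases.*

*(a) The class $\mathcal M$ is convex, $\widehat m$ is arbitrary, and*
$$\rho(t)=\sqrt{N/n}\,\big(\delta_N+t/n\big).$$

*(b) The class $\mathcal M$ is arbitrary, $\widehat m$ is a linear smoother, and*
$$\rho(t)=\delta_N+\big(\sqrt{N\delta_N t}+t\big)/n .$$

*Then $V$ and $H$ can be chosen before seeing the data so that Algorithm 1 satisfies:*

- *Type I error: $\mathbb P(p\le\alpha)\le\alpha$ whenever $m$ is constant, for every feature law.*
- *Type II error: $\mathbb P(p>\alpha)\le\beta$ for all $P\in\mathcal P$ and $m\in\mathcal M$ with $\Delta(P,m)\ge C\rho(\ell)$.*

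*The constant $C$ depends only on $\kappa$. One may take $C=2^{33}\kappa^7$.*

The choice $N=n$ gives $\delta_n+\ell/n$ up to a constant and recovers the rate of [1]. The gain comes from taking $N$ larger.

The idea behind (a) is to superpose $T\asymp\sqrt{N/n}$ random alternatives. By convexity their average lies in $\mathcal M$, so the estimator can recover it from $N$ observations. This yields a Lipschitz statistic that responds strongly to the superposition. A telescoping sum credits a $1/T$ share of that response to a single alternative, and this share suffices for testing.

**Remark 1 (A simpler statistic for linear smoothers).** In case (b), one may use all $k=\lfloor n/2\rfloor\ge 2$ pairs and replace $W$ by $\sum_{i\ne j\le k}\langle\xi_i,\xi_j\rangle$. The same guarantee holds, with $C$ depending also on $\alpha$ and $\beta$.

### 2.2 Theoretical Guarantees for Global Test

Fix parameter values $\theta_1,\dots,\theta_B$. Draw $nB$ observations, each at a uniformly chosen and recorded index $b$. At index $b$ the feature law is $P_b$ and the regression function is $m_b\in\mathcal M_b$. The label probability $\pi_1$ is common to all $b$.

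**Corollary 1.** *Suppose that Assumptions 1 and 2 hold at each $b$, with a reference $Q_b$ and common $\kappa$, $N\ge n$ and $\delta_N$. Suppose also that the same case of Theorem 1 applies at every $b$. Then there is a level-$\alpha$ permutation test of $m_1=\dots=m_B\equiv\pi_1$ whose Type II error is at most $\beta$ whenever*
$$\frac1B\sum_{b=1}^B\Delta(P_b,m_b)\ge 5C\rho(\ell/B).$$

**Corollary 2.** *Suppose that the assumptions hold for all $N$ with $\delta_N=C_0N^{-a}$, where $0<a<1$. Let $t=\ell/B\le n^{1-a}$. Up to a factor depending on $C_0$ and $\kappa$, it suffices that the average discrepancy be at least*
$$n^{-\frac{3a-1}{2a}}\;t^{\frac{2a-1}{2a}}\qquad\text{in case (a) with }a>1/2,\tag{2}$$
$$n^{-\frac{2a}{1+a}}\;t^{\frac{a}{1+a}}\qquad\text{in case (b)}.\tag{3}$$

The local test is the case $B=1$. Both exponents exceed $a$, since $\frac{3a-1}{2a}-a=\frac{(2a-1)(1-a)}{2a}$ and $\frac{2a}{1+a}-a=\frac{a(1-a)}{1+a}$.

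Both bounds also tend to zero as $B\to\infty$ with $n$ fixed. In comparison, the global result of [1, Theorem 1] needs no MISE bound, but it lets both $B$ and the batch size diverge and gives no rate.

### 2.3 Extremal Examples

Call a separation $\rho_n$ *necessary* if there is $c>0$ such that, for all large $n$, every level-$\alpha$ test has Type II error above $\beta$ at some alternative with average discrepancy at least $c\rho_n$.

**Theorem 2.** *Let $0<a<1$, $\beta=1/4$ and $\alpha\le1/4$. In (i)–(iii), the feature law is known to be uniform on $[0,1]$. Each class there depends only on $a$ and admits MISE $O(N^{-a})$ for all $N$. In (i) and (ii), $\alpha$ and $B$ may vary with $n$ subject to $|\log t|=o(\log n)$.*

*(i) If $a>1/2$, there is a convex class for which (2) is necessary.*

*(ii) There is a class, with the MISE attained by a linear smoother, for which (3) is necessary.*

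*(iii) For $B=1$, there is a class for which $n^{-a}$ is necessary. It can be chosen convex if $a\le1/2$.*

*(iv) For every $n$ there are a convex class, a family of feature laws and a linear smoother with MISE at most $4N^{-a}$ for all $N$ and all these laws, such that the following holds. Every test from $n$ observations that has level $\alpha$ under all these laws has Type II error above $\beta$ at some alternative with $\Delta=n^{-a}/4$.*

The classes in (i) are weighted $\ell_1$ bodies. For $a=3/4$ the testing exponent is $5/6$, which agrees with the example of [8]. Theorem 1 shows that no convex class with the same estimation rate has a slower testing rate. Part (iv) shows that Assumption 1 cannot simply be dropped.

## 3 Final Remarks

Given a reference measure, a MISE bound certifies polynomially more power than the plug-in analysis of [1] reveals. The improvement concerns new tests, and we make no claim about the plug-in statistic itself.

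For linear smoothers, $V$ is a spectral subspace computed from the averaged weights, and a quadratic statistic suffices. For convex classes, $H$ comes from a minimax argument and (1) has exponentially many terms. That result is therefore information-theoretic, and we leave efficient implementations open. The constants have not been optimized.

# Appendix

## A Proofs for the Permutation Test

We use two standard facts about a 1-Lipschitz function $F$ on $V$ [12]. The variable $F(u+\sigma g)$ has variance at most $\sigma^2$. It deviates from its mean by at least $x$ in a given direction with probability at most $e^{-x^2/(2\sigma^2)}$.

For $P\in\mathcal P$ and $m\in\mathcal M$, put $f=m-\pi_1$ and define the *signal* $s=f\,dP/dQ$. Then
$$\langle f,s\rangle=\Delta,\qquad \|f\|^2\le\kappa\Delta,\qquad\|s\|^2\le\kappa\Delta.\tag{4}$$
Define
$$\Gamma(F,s)=\mathbb EF(\Pi s+\sigma g)-\mathbb EF(\sigma g),\qquad \gamma=\sigma\sqrt{32\ell}.$$

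The first lemma compares the Poisson chaos isometry [13] with its Gaussian counterpart. We give a direct proof.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in $V$ with mean $u$ and $\mathbb E\langle\xi_1,v\rangle^2\le\lambda\sigma^2\|v\|^2/4$ for all $v\in V$. Let $K\sim\mathrm{Poisson}(\lambda)$ be independent of them. Then, for $c\in\{0,1\}$, the statistic (1) satisfies*
$$\mathbb E(W-c)^2\le\mathbb P\{H(u+\sigma g)\ne c\}.$$

**Proof.** Subtracting $c$ from $H$ subtracts $c$ from $W$. It therefore suffices to prove $\mathbb EW^2\le\mathbb EH(u+\sigma g)^2$ for any measurable $H$ with $|H|\le1$.

The Gaussian convolution $\varphi$ extends to an entire function. Parseval's identity for Hermite polynomials gives
$$\sum_{d\ge0}\frac{\sigma^{2d}}{d!}\|\nabla^d\varphi(v)\|_{\rm HS}^2=\mathbb EH(v+\sigma g)^2.\tag{5}$$
In particular, $A_d=\nabla^d\varphi(0)$ has $\|A_d\|_{\rm HS}\le\sigma^{-d}\sqrt{d!}$. By independence, every $d$-tensor $A$ satisfies
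$$\mathbb EA[\xi_1,\dots,\xi_d]^2\le(\lambda\sigma^2/4)^d\|A\|_{\rm HS}^2.\tag{6}$$

Expand $W^2$ over pairs $(J,J')$, grouped by $j=|J\cap J'|$, $p=|J\setminus J'|$ and $q=|J'\setminus J|$. The expected number of pairs in such a group is $\lambda^{j+p+q}/(j!\,p!\,q!)$. By Cauchy–Schwarz, (6) and $(j+p)!\le2^{j+p}j!\,p!$, the expected sum of absolute values in the group is at most
$$2^{-j}(\lambda/2)^{(p+q)/2}/\sqrt{p!\,q!}\,.$$
This is summable, so we may rearrange. Integrating out the vectors indexed outside $J\cap J'$ gives
$$\mathbb EW^2=\sum_{j,p,q}\frac{\lambda^{-j}}{j!\,p!\,q!}\,\mathbb E\Big(A_{j+p}[\xi_1,\dots,\xi_j,u^{\otimes p}]\;A_{j+q}[\xi_1,\dots,\xi_j,u^{\otimes q}]\Big).$$
The sums over $p$ and $q$ are Taylor series of $\nabla^j\varphi$. Hence
$$\mathbb EW^2=\sum_j\frac{\lambda^{-j}}{j!}\,\mathbb E\,\nabla^j\varphi(u)[\xi_1,\dots,\xi_j]^2 .$$
Apply (6) and then (5). ∎

**Lemma 2.** *Algorithm 1 always has level $\alpha$. Let $F:V\to\mathbb R$ be 1-Lipschitz and take $H=\mathbf 1\{F>\mathbb EF(\sigma g)+\gamma/2\}$. Then the Type II error is at most $\beta$ at every $(P,m)$ with $P\in\mathcal P$, $\Delta\ge\ell/n$ and $\Gamma(F,s)\ge\gamma$.*

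**Proof.**

**• Type I Error Control.** If $m$ is constant, the labels are i.i.d. and independent of the features. The law of the data is then invariant under the group of swaps. Given $K\le n/2$, the variables $W,W^{(1)},\dots,W^{(M)}$ are thus exchangeable, so $\mathbb P(p\le\alpha)\le\alpha$.

**• Type II Error Control.** By Gaussian concentration, both $\mathbb P\{H(\sigma g)=1\}$ and $\mathbb P\{H(\Pi s+\sigma g)=0\}$ are at most $\eta:=e^{-4\ell}\le\alpha\beta/64$.

For the analysis, extend the data to an infinite sequence, so that $W$ is defined for every $K$. For $v\in V$,
$$\mathbb E\langle\xi_i,v\rangle=\operatorname{Cov}(Y,v(X))=\langle s,v\rangle,\qquad \mathbb E\langle\xi_i,v\rangle^2\le\tfrac12\operatorname{Var}v(X)\le\tfrac\kappa2\|v\|^2 .$$
Note that $\kappa/2=\lambda\sigma^2/4$. Random swaps multiply the $\xi_i$ by independent signs, which makes their mean zero and preserves their second moments. Lemma 1 and Markov's inequality give
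$$\mathbb P(W\le1/2)\le4\eta,\qquad\mathbb P(W^{(j)}>1/2)\le4\eta .$$

Suppose that $K\le n/2$, $W>1/2$ and $p>\alpha$. Then at least $\lfloor\alpha(M+1)\rfloor\ge\alpha(M+1)/2$ of the $W^{(j)}$ exceed $1/2$. By Markov's inequality this has probability at most $8\eta/\alpha$.

Finally, $\ell/n\le\Delta\le1/4$, so Chernoff's bound gives $\mathbb P(K>n/2)\le e^{-n/4}\le\alpha\beta$. The Type II error is at most $\alpha\beta+4\eta+8\eta/\alpha\le\beta$. ∎

In both cases of Theorem 1 we have $\rho(\ell)\ge\ell/n$. It remains to find $V$ and a single 1-Lipschitz $F$ such that $\Gamma(F,s)\ge\gamma$ for all alternatives with $\Delta\ge C\rho(\ell)$.

## B Proofs for the Local Test

Write $\delta=\delta_N$.

### B.1 Proof of Theorem 1(a)

The proof combines random averaging in the style of Maurey, the mutual information bound of [14], and the telescoping device known as the hybrid argument. Put
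$$T=\big\lceil2^9\kappa^3\sqrt{N/n}\,\big\rceil,\qquad r=2^{23}\kappa^4\,T\,(\delta+\ell/n)\le2^{33}\kappa^7\rho(\ell).$$
We treat all alternatives with $\Delta\ge r$, and may assume that there is at least one.

**• Step 1: A finite-dimensional space.** Suppose that $m_1,\dots,m_k\in\mathcal M$ are more than $\sqrt{8\delta}$ apart in $\|\cdot\|_*$. The events $\{\|\widehat m-m_i\|_*^2\le2\delta\}$ are disjoint, and the $i$th has probability at least $1/2$ under $m_i$. The likelihood ratio of $m_i$ to the constant $1/2$ is at most $2^N$. Each event therefore has probability at least $2^{-N-1}$ under that constant, so $k\le2^{N+1}$.

A maximal such family is a finite $\sqrt{8\delta}$-net of $\mathcal M$. Let $V$ be its span, and let $\widetilde m$ be the net point nearest to $\widehat m$ in $\|\cdot\|_*$. Since $\|\widetilde m-m\|_*\le2\|\widehat m-m\|_*+\sqrt{8\delta}$,
$$\mathbb E\|\widetilde m-m\|^2\le24\kappa\delta\qquad\text{for all }m\in\mathcal M.\tag{7}$$

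**• Step 2: Superposing alternatives.** For each alternative with $\Delta\ge r$, multiply the pair $(f,s)$ by $\sqrt{r/\Delta}$. Let $\mathcal S$ be the set of rescaled pairs. By (4), they satisfy $\langle f,s\rangle=r$ and $\|f\|^2,\|s\|^2\le\kappa r$.

Fix a finitely supported distribution $\mu$ on $\mathcal S$. Let $\Omega=(f_j,s_j,\varepsilon_j)_{j\le T}$ consist of independent draws from $\mu$ and independent uniform signs. Define
$$S_k=\sum_{j\le k}\varepsilon_js_j,\qquad \bar m=\frac12+\frac1{4T}\sum_{j\le T}\mathbf 1\{\varepsilon_j=1\}f_j,\qquad\bar f=4(\bar m-\mathbb E\bar m).$$

For $m\in\mathcal M$, the function $\frac12+\frac12(m-\pi_1)$ is the midpoint of $m$ and the constant $1-\pi_1$, so it lies in $\mathcal M$. The function $\bar m$ is a convex combination of such functions and the constant $1/2$. Thus $\bar m\in\mathcal M$, and also $1/4\le\bar m\le3/4$.

Independence gives
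$$\mathbb E\langle\bar f,S_T\rangle=\frac r2,\qquad\mathbb E\|S_T\|^2\le T\kappa r,\qquad\mathbb E\|\bar f\|^2\le\frac{\kappa r}T,\qquad\mathbb E\|\bar f\|^4\le\frac{48\kappa^2r^2}{T^2}.\tag{8}$$
For the last bound, $T\bar f$ is a sum of $T$ independent centered vectors of norm at most $2\sqrt{\kappa r}$. At most $3T^2$ terms in the expansion of $\|T\bar f\|^4$ have nonzero mean.

**• Step 3: A correlated direction.** Given $\Omega$, run $\widetilde m$ on $N$ auxiliary observations from $(P_*,\bar m)$. Put $v=4(\widetilde m-\mathbb E\widetilde m)\in V$, where the expectation is unconditional. Since $v-\bar f$ is the centered version of $4(\widetilde m-\bar m)$, (7) gives $\mathbb E\|v-\bar f\|^2\le384\kappa\delta$.

Let $R=16\kappa^{3/2}\sqrt{r/T}$, and let $Rw$ be the projection of $v$ onto the centered ball of radius $R$. Then $w\in V$ and $\|w\|\le1$. This projection is a contraction on $L^2(Q)$, and $(x-R)_+\le x^2/(4R)$. Therefore
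$$\|Rw-\bar f\|\le\|v-\bar f\|+\|\bar f\|^2/(4R).$$
By (8) and Cauchy–Schwarz,
$$R\,\mathbb E\langle w,S_T\rangle\ge\frac r2-\sqrt{T\kappa r}\Big(\sqrt{384\kappa\delta}+\frac{7\kappa r}{4RT}\Big)\ge\frac r2-\frac r8-\frac r8 .$$
Hence
$$\mathbb E\langle w,S_T\rangle\ge\frac{\sqrt{Tr}}{64\kappa^{3/2}}.\tag{9}$$

Let $\nu$ be the law of $w$, which has finite support, and let $\nu_\Omega$ be its conditional law given $\Omega$. By data processing, $\mathbb E\,\mathrm{KL}(\nu_\Omega\|\nu)$ is at most the mutual information between $\Omega$ and the auxiliary sample. That information is at most the mean divergence of the sample's conditional law from any fixed law. We choose the law with regression function $m_0=\mathbb E\bar m$. Bounding the Bernoulli divergence by the $\chi^2$ divergence and using (8),
$$\mathbb E\,\mathrm{KL}(\nu_\Omega\|\nu)\le N\,\mathbb E\int\frac{(\bar m-m_0)^2}{m_0(1-m_0)}\,dP_*\le\frac{N\kappa}{3}\,\mathbb E\|\bar f\|^2\le I:=\frac{\kappa^2Nr}{2T}.\tag{10}$$

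**• Step 4: A Lipschitz statistic for the superposition.** With $\tau=\sqrt{2I}/\sigma$, define on $V$
$$G(y)=\tau^{-1}\log\int e^{\tau\langle z,y\rangle}\,d\nu(z).$$
This function is convex and 1-Lipschitz. Jensen's inequality gives $\mathbb EG(\sigma g)\le\tau\sigma^2/2$. It also gives, for every $y$,
$$G(y)\ge\int\langle z,y\rangle\,d\nu_\Omega(z)-\tau^{-1}\mathrm{KL}(\nu_\Omega\|\nu).$$
Take $y=\Pi S_T+\sigma g$, with $g$ independent of everything else. By (9) and (10),
$$\mathbb EG(\Pi S_T+\sigma g)-\mathbb EG(\sigma g)\ge\frac{\sqrt{Tr}}{64\kappa^{3/2}}-\sigma\sqrt{2I}\ge\frac{\sqrt{Tr}}{128\kappa^{3/2}}\ge T\gamma.\tag{11}$$
The second inequality uses $\sigma\sqrt{2I}=4\kappa^{3/2}\sqrt{N/n}\sqrt{r/T}$ and the choice of $T$. The third uses $r/T\ge2^{23}\kappa^4\ell/n$ and $\gamma^2=2^9\kappa\ell/n$.

Both $S_T$ and $g$ are symmetric. We may thus replace $G(y)$ by $\{G(y)+G(-y)\}/2$ without changing (11).

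**• Step 5: Back to one alternative.** Set
$$F_\mu(y)=\frac1T\sum_{k=0}^{T-1}\mathbb EG(y+\Pi S_k).$$
This function is even, convex and 1-Lipschitz. Evenness gives $\Gamma(F_\mu,s)=\Gamma(F_\mu,-s)$, so we may attach a random sign to $s$. Then, by (11),
$$\int\Gamma(F_\mu,s)\,d\mu=\frac1T\sum_{k=0}^{T-1}\big\{\mathbb EG(\Pi S_{k+1}+\sigma g)-\mathbb EG(\Pi S_k+\sigma g)\big\}\ge\gamma.\tag{12}$$

**• Step 6: One statistic for all alternatives.** Let $\mathcal F$ be the set of even, convex, 1-Lipschitz functions on $V$ that vanish at $0$. It is convex, and it is compact for locally uniform convergence by Arzelà–Ascoli. The map $F\mapsto\Gamma(F,s)$ is affine, is unchanged by adding constants, and is continuous on $\mathcal F$ by dominated convergence.

A separately affine and separately continuous function on a product of compact convex sets satisfies $\max\min=\min\max$ [15]. For every finite $\mathcal S_0\subset\mathcal S$, (12) therefore yields some $F\in\mathcal F$ with $\Gamma(F,s)\ge\gamma$ throughout $\mathcal S_0$. By compactness, one $F\in\mathcal F$ works throughout $\mathcal S$.

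Each original signal equals $cs$ for a rescaled signal $s$ and some $c\ge1$. The map $c\mapsto\Gamma(F,cs)$ is convex and vanishes at $0$, so $\Gamma(F,cs)\ge c\gamma\ge\gamma$. Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 1(b) and Remark 1

**• Step 1: The averaged smoother.** When $m\equiv1/2$, the variance of $\widehat m(x)$ given the features is $\frac14\sum_iw_i(x)^2$. Assumption 2 thus gives $\sum_i\mathbb E\|w_i\|_*^2\le4\delta$.

Let $A$ be the integral operator on $L^2(P_*)$ with kernel $\sum_{i\le N}\mathbb E[w_i(x)\mid X_i=z]$. By Cauchy–Schwarz and Jensen's inequality, $\|A\|_{\rm HS}^2\le4N\delta$. Moreover $Am=\mathbb E\widehat m$, so $\|Am-m\|_*\le\sqrt\delta$ on $\mathcal M$. Since constants belong to $\mathcal M$, every $f=m-\pi_1$ satisfies $\|Af-f\|_*\le2\sqrt\delta$.

**• Step 2: The subspace.** Let $V$ be the spectral subspace of $(\mathrm{Id}-A)^*(\mathrm{Id}-A)$ for $[0,1/4)$. On $V$ we have $\|Av\|_*\ge\|v\|_*/2$. Summing squares over an orthonormal basis gives $D=\dim V\le16N\delta$.

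By the spectral theorem, the $\|\cdot\|_*$-distance from $f$ to $V$ is at most $2\|Af-f\|_*\le4\sqrt\delta$. Hence $\|f-\Pi f\|\le4\sqrt{\kappa\delta}$, and (4) gives
$$\Delta=\langle\Pi f,\Pi s\rangle+\langle f-\Pi f,s\rangle\le\sqrt{\kappa\Delta}\,\|\Pi s\|+4\kappa\sqrt{\delta\Delta}.$$
If $\Delta\ge64\kappa^2\delta$, it follows that
$$\|\Pi s\|^2\ge\Delta/(4\kappa).\tag{13}$$

**• Step 3: The statistic.** Take $F(y)=\|y\|$. The Gaussian variance bound gives
$$\mathbb EF(\sigma g)\le\sigma\sqrt D,\qquad\{\mathbb EF(\Pi s+\sigma g)\}^2\ge\|\Pi s\|^2+\sigma^2(D-1).$$
Thus $\Gamma(F,s)\ge\gamma$ as soon as $\|\Pi s\|^2\ge\sigma^2(1+32\ell+2\sqrt{32\ell D})$. The right side is at most $46\sigma^2(\ell+\sqrt{N\delta\ell})$. By (13), $\Delta\ge2^{12}\kappa^2\rho(\ell)$ suffices, and Lemma 2 applies. ∎

**Proof of Remark 1.** Let $U=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle/(k(k-1))$. Then $\mathbb EU=\|\Pi s\|^2$, and Hoeffding's variance formula gives
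$$\operatorname{Var}U\le\frac{2\kappa\|\Pi s\|^2}{k}+\frac{\kappa^2D}{2k(k-1)}.$$
After random swaps, the mean is zero and the variance is at most the second term. By (13), both variances are at most $\eta\|\Pi s\|^4$ when $\Delta\ge C(\kappa,\alpha,\beta)\rho(\ell)$. The proof of Lemma 2 now applies to $U/\|\Pi s\|^2$, which has the same $p$-value as $U$. ∎

## C Proofs for the Global Test

**Proof of Corollary 1.** Treat $(b,X)$ as the feature. Use the class $\prod_b\mathcal M_b$, and the reference that picks $b$ uniformly and then draws from $Q_b$. Since $\pi_1$ is common, the discrepancy of this problem is $B^{-1}\sum_b\Delta(P_b,m_b)$.

Given $2BN$ observations, apply the $b$th estimator to the first $N$ observations with index $b$. If there are fewer than $N$, predict the overall label mean at that index. By Chernoff's bound this happens with probability at most $e^{-N/4}\le2/N\le2\delta_N$. The combined estimator therefore has MISE at most $3\delta_N$.

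Convexity of the class and linearity of the estimator are both preserved. Apply Theorem 1 with $(n,N,\delta_N)$ replaced by $(nB,2BN,3\delta_N)$. ∎

**Proof of Corollary 2.** Take $N=\lceil(n/t)^{1/a}\rceil$ in case (a) and $N=\lceil(n^2/t)^{1/(1+a)}\rceil$ in case (b). The condition $t\le n^{1-a}$ ensures that $N\ge n$. In case (b) it also ensures that $t/n$ is at most (3). ∎

## D Proofs for the Extremal Examples

We use Ingster's second moment method [3], with priors of the kind used in [10, 11].

**Lemma 3.** *Let $Q$ be uniform on $[0,1]$. Let $f,f'$ be i.i.d. random functions with $|f|\le1$, $\int f\,dQ=0$ and $\mathbb Ee^{n\langle f,f'\rangle}\le e^{t/4}$, where $t=\ell/B$. Put $m_b=(1+f_b)/2$ with independent copies $f_b$. If $\alpha\le\beta=1/4$, every level-$\alpha$ test has average power below $3/4$.*

**Proof.** Under $m_b\equiv1/2$, the mixture likelihood ratio has second moment
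$$\mathbb E\Big(1+\frac1B\sum_b\langle f_b,f_b'\rangle\Big)^{nB}\le e^{\ell/4}=(4/\alpha)^{1/4}.$$
By Cauchy–Schwarz, the squared average power is at most $\alpha(4/\alpha)^{1/4}\le1/2<9/16$. ∎

We also need risk bounds for two classical estimators.

*Soft thresholding (Donoho and Johnstone).* Let $\psi_1,\psi_2,\dots$ be the Rademacher functions. For a subset $\mathcal B\ni0$ of the unit ball of $\ell_1$, let $\mathcal M(\mathcal B)$ consist of all $[0,1]$-valued functions $c+\frac12\sum_jz_j\psi_j$ with $c\in\mathbb R$ and $z\in\mathcal B$. This class is convex if $\mathcal B$ is.

Estimate $c$ by the label mean. Estimate $z_j$ by soft thresholding $\widehat z_j=\frac2N\sum_iY_i\psi_j(X_i)$ at $\tau_j=4\sqrt{\log_+(j/d)/N}$, where $d\ge1$ is an integer. The error in coordinate $j$ is at most
$$\min(|z_j|,2\tau_j)+(|\widehat z_j-z_j|-\tau_j)_+ .$$
Hoeffding's inequality gives $\mathbb P(|\widehat z_j-z_j|>x)\le2e^{-Nx^2/8}$. The last term thus has second moment at most $16N^{-1}\min\{1,(d/j)^2\}$. Summing over $j$,
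$$\mathrm{MISE}\lesssim d/N+\sum_j\min(z_j^2,\tau_j^2).\tag{14}$$

*The regressogram.* On a partition into $k$ cells, average the labels within each cell, and use the overall mean in empty cells. This is a linear smoother. A cell of mass $q$ with count $L$ has $\mathbb P(L=0)\le1/(Nq)$ and $\mathbb E[\mathbf 1\{L>0\}/L]\le2/(Nq)$. Hence the MISE is at most $2k/N$ plus the squared distance from $m$ to the cellwise constant functions.

**Proof of Theorem 2.**

**• Part (i).** Let $\omega=(2a-1)/(2-2a)$ and $\mathcal B=\{z:\sum_jj^\omega|z_j|\le1\}$. With $d=\lceil N^{1-a}\rceil$, the sum in (14) is at most
$$\sup_j\tau_jj^{-\omega}\lesssim N^{-1/2}d^{-\omega}\le N^{-a}.$$

For the lower bound, put
$$k=\big\lfloor(\sqrt n\,(t/2)^\omega)^{1/(1+2\omega)}\big\rfloor,\qquad q=\lceil k/t\rceil .$$
For large $n$ we have $k\ge\max(1,t)$, so $q\le2k/t$. Split $\{1,\dots,kq\}$ into $k$ blocks of size $q$ and choose one index uniformly in each block. Let $f$ be the sum of the chosen $\psi_j$, divided by $3\sqrt n$. Its coefficients lie in $\mathcal B$ because $k(2k^2/t)^\omega\le\sqrt n$. Also
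$$\mathbb Ee^{n\langle f,f'\rangle}=\Big(1+\frac{e^{1/9}-1}q\Big)^k\le e^{t/4}.$$
The discrepancy is $k/(36n)$. Since $1+2\omega=a/(1-a)$, this has the order (2), and Lemma 3 applies.

**• Part (ii).** Let $\omega=a/(1-a)$. Let $\mathcal M$ consist of the $[0,1]$-valued functions whose squared distance to the step functions on $k$ equal cells is at most $k^{-\omega}$ for every $k=1,2,4,\dots$. A regressogram with $k\asymp N^{1-a}$ has MISE $O(N^{-a})$.

Now take the largest power of two $k\le(n^2/t)^{1/(2\omega+1)}$, and put $h^2=\sqrt{kt}/(2n)\le k^{-\omega}$. On each of the $k$ cells, let $f$ equal $h$ on one half and $-h$ on the other, with independent random orientations. Then $(1+f)/2\in\mathcal M$ and
$$\mathbb Ee^{n\langle f,f'\rangle}=\cosh(nh^2/k)^k\le e^{t/8}.$$
The discrepancy $h^2/4$ has the order (3), and Lemma 3 applies.

**• Part (iii).** Let $\omega=a/(2-2a)$ and $c_j=(1+\log j)^\omega$, and use (14) with $d=1$.

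If $a>1/2$, let $\mathcal B$ consist of the sequences with at most one nonzero entry and $c_j|z_j|\le1$. The sum in (14) is at most $\sup_j\min(c_j^{-2},\tau_j^2)$.

If $a\le1/2$, so that $\omega\le1/2$, take the convex set $\mathcal B=\{z:\sum_jc_j|z_j|\le1\}$. The sum is then at most $\sup_j\min(c_j^{-2},\tau_j/c_j)$.

In both minima, the first entry is at most $N^{-a}$ when $1+\log j\ge N^{1-a}$, and the second is at most $16N^{-a}$ otherwise. The MISE is therefore $O(N^{-a})$.

Put $L=n^{1-a}$ and $h=\frac12(1+L)^{-\omega}$. Let $f=h\psi_J$, with $J$ uniform on $\{1,\dots,\lfloor e^L\rfloor\}$. Then
$$\mathbb Ee^{n\langle f,f'\rangle}\le1+e^{L/4}/\lfloor e^L\rfloor\to1,$$
while $\Delta=h^2/4\asymp n^{-a}$. Lemma 3 applies because $t=\ell\ge\log16$.

**• Part (iv).** We hide the signal behind an interpolation threshold, as in Shamir's secret sharing. For a polynomial $h$ of degree at most $n$, let $P_h$ be the law of $(U,h(U))$, with $U$ uniform on $[0,1]$. For integers $d$ and $R$ chosen below, put
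$$J(h)=1+(\lfloor Rh(0)\rfloor\bmod d),\qquad m_h(u,z)=\tfrac12+\tfrac12n^{-a/2}\psi_{J(h)}(u)\,\mathbf 1\{z=h(u)\}.$$
Let $\mathcal M$ be the convex hull of these functions and the constants in $[0,1]$.

Distinct polynomials agree at only finitely many points. Under $P_h$, every member of $\mathcal M$ is therefore almost surely a function of $\psi_{J(h)}(U)$, with variance at most $n^{-a}/4$. For $N\le n$, the label mean has MISE at most $N^{-a}$. For $N>n$, the features determine $h$ almost surely, and the corresponding two-cell regressogram has MISE at most $4/N$.

Now give $h$ independent standard Gaussian coefficients, and compare the mixtures of $n$ observations from $(P_h,1/2)$ and from $(P_h,m_h)$. The features have the same law in both. Given the features, $h(0)$ is almost surely Gaussian with positive variance, because evaluations at $n+1$ distinct points are linearly independent. The conditional law of $J(h)$ thus tends to the uniform law as $R\to\infty$.

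If $J$ were exactly uniform and independent of the features, the $\chi^2$ divergence between the mixtures would be at most $2^n/d$. Choose $d$ large and then, by dominated convergence, $R$ large, so that the total variation distance is below $1/4$. Every level-$\alpha$ test then has average power below $1/2$, although $\Delta(P_h,m_h)=n^{-a}/4$ for every $h$. ∎
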